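\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\title{The Accuracy of Quasi-Invariance\\ in Regular Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\maketitle

\begin{abstract}
A quasi-invariant optimal control problem is preserved by a family of
transformations up to an error of second order in the parameter $s$.
We ask how small the error can be made, for a given conservation law, when the
transformations may use $k\ge1$ derivatives of the control.
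The study is local, for smooth problems, near a normal extremal which satisfies
the strengthened Legendre condition and along which the control enters with full
rank. Either the law comes from an exact symmetry which uses no derivatives, or the
error is never $o(s^{2k})$. A test on the Hamiltonian decides between the two cases.
In the calculus of variations the exponent $2k$ is attained for every first
integral, by transformations which use $k$ derivatives when linearized along
the extremals, and at most $k+1$ in all. The construction is a nonlinear
version of the Butterworth filter. It applies, for instance, to the Runge--Lenz vector.
\end{abstract}

\section{Introduction}

Noether's theorem \cite{Noether} attaches a first integral of the
Euler--Lagrange equations to each one-parameter family of transformations which
preserves the functional
\begin{equation*}
\int_a^b L\left(t,x(t),\dot x(t)\right)dt .
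\end{equation*}
Its proof uses only the terms of first order in the parameter. If these terms
are allowed to depend on the velocities, every first integral of a regular problem is
obtained, including ``hidden'' ones such as the Runge--Lenz vector
\cite{SarletCantrijn}, \cite[Ch.~5]{Olver}.
The corresponding finite transformations of curves are harder to come by. They are
defined by an evolution equation, or by a formal series whose successive terms
contain more and more derivatives \cite{Ibragimov}.

Versions of the theorem for optimal control are due to van der Schaft \cite{Schaft},
Sussmann \cite{Sussmann} and Torres \cite{TorresEJC}, among others. In
\cite{Torres}, Torres allows the transformations to depend on the control, does not
ask them to form a group, and requires the cost and the dynamics to be preserved
only up to $o(s)$. He calls this quasi-invariance. Once the group property
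is given up, the higher terms of a family are no longer determined by the first
ones, and one may try to choose them so as to reduce the error. This suggests the
following question. \emph{Given a conservation law, how nearly invariant
can a family which generates it be, if the family may use $k$ derivatives of the control?}

We answer it locally, for smooth problems, near a regular normal extremal
(condition (R) below). Let $\HH(t,x,\psi)$ be the maximized Hamiltonian, and call a first
integral $C(t,x,\psi)$ \emph{classical} if its Hessian $C_{\psi\psi}$ is everywhere
proportional to $\HH_{\psi\psi}$, and \emph{hidden} otherwise. Classical integrals come from exact
symmetries with $k=0$ (Proposition~\ref{p:classical}). Our two main results are these.
\begin{itemize}
\item A hidden integral requires $k\ge1$, and the error is never $o(s^{2k})$.
This remains true if one counts only the derivatives which appear in the linearization
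of the family along the extremals (Theorem~\ref{t:barrier}).
\item In the calculus of variations, with this way of counting, the error $O(s^{2k})$ is
attained for every first integral and every $k\ge 1$ (Theorem~\ref{t:sharp}). The
nonlinear terms use at most one more derivative, and none more if $k\le3$.
\end{itemize}
By comparison, truncating the formal series at $k$ derivatives guarantees only
$O(s^{k+1})$. We do not know whether the additional derivative is needed for $k\ge4$.
For general control systems we prove less about attainability: under a
controllability condition, the number of derivatives needed for an error
$O(s^N)$ grows linearly in $N$ (Corollary~\ref{c:dichotomy}).

The closest rigidity results known to us are B\"acklund's theorem \cite{Backlund} and
its extension to internal symmetries of differential systems by Anderson, Kamran and
Olver \cite{AKO}. They concern exact transformations of a jet space of finite order into
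itself. Without that restriction, groups which raise the order do exist
\cite{TCD}, and they can preserve a functional (Example~\ref{e:indefinite}).
What excludes them here is the sign in the Legendre condition.
The exponent $2k$ is familiar for linear systems with constant
coefficients. It occurs in Butterworth's filter \cite{Butterworth} and, through
the same polynomial identity, in the energy error of $k$-stage explicit Runge--Kutta
methods for linear skew-adjoint systems, studied by Liu and Brio \cite{LiuBrio};
see also the pseudo-symplectic methods of \cite{AubryChartier}. We borrow that identity.
We are not aware of earlier versions of either theorem for nonlinear variational problems.

\section{The Maximum Principle}

Let $(P)$ be the problem
\begin{equation*}
\int_a^b L(t,x,u)\,dt\longrightarrow\min,\qquad
\dot x=\varphi(t,x,u),\qquad x\in\R^n,\quad u\in\Omega\subseteq\R^m,
\end{equation*}
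where $\Omega$ is open and $L$, $\varphi$ are $C^\infty$. Boundary conditions play no role.
We consider the normal case $\psi_0=-1$ of the maximum principle \cite{PMP}, so that
$H(t,x,u,\psi)=\psi\cdot\varphi-L$ and
\begin{equation}\label{eq:PMP}
\dot x=H_\psi,\qquad \dot\psi=-H_x,\qquad H_u=0 .
\end{equation}
Throughout, we fix a point $(t_0,x^0,u^0,\psi^0)$ at which
\begin{equation}\tag{R}
H_u=0,\qquad H_{uu}\ \text{is negative definite},\qquad \operatorname{rank}\varphi_u=m .
\end{equation}
All functions are smooth, all statements are local, and neighborhoods are reduced without
mention. An \emph{extremal} is a solution of \eqref{eq:PMP} near the chosen point.

The equation $H_u=0$ defines $u=\hat u(t,x,\psi)$. Put $\HH(t,x,\psi)=H(t,x,\hat u,\psi)$. Then
\begin{equation}\label{eq:Hpp}
\HH_\psi=\varphi(t,x,\hat u),\qquad
\HH_{\psi\psi}=\varphi_u\hat u_\psi=-\varphi_uH_{uu}^{-1}\varphi_u^T .
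\end{equation}
Thus $\HH_{\psi\psi}$ has rank $m$, and $(t,x,\psi)\mapsto(t,x,\hat u)$ is a submersion. Its fibers are open pieces
of the affine spaces $\{\psi:\psi\varphi_u=L_u\}$, whose direction is $\ker\HH_{\psi\psi}$.

\begin{definition}
A function $C(t,x,\psi)$ which is constant along each extremal is a \emph{first integral}.
It is \emph{classical} if, near $(t_0,x^0,\psi^0)$,
\begin{equation}\label{eq:test}
C_{\psi\psi}+\theta\,\HH_{\psi\psi}=0
\end{equation}
for some scalar function $\theta(t,x,\psi)$. Otherwise it is \emph{hidden}.
\end{definition}

\section{The Definition of Order and Accuracy}

A \emph{jet function} is a function of $t,x,u=u^{(0)}$ and finitely many derivatives
$u^{(1)},u^{(2)},\dots$, defined near the values which these variables take at $t_0$
on the chosen extremal. The total derivative is
\begin{equation*}
D=\partial_t+\varphi\cdot\partial_x+\sum_{j\ge0}u^{(j+1)}\cdot\partial_{u^{(j)}} .
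\end{equation*}
We write $\hat g(t,x,\psi)$ for the value of a jet function $g$ on the extremal through $(t,x,\psi)$.

\begin{definition}\label{d:main}
A \emph{family} consists of jet functions $h^s=(T,X,U)$ and $F$, depending smoothly on a small
parameter $s$, with $h^0=(t,x,u)$ and $F|_{s=0}=0$. It has \emph{accuracy} $N\ge2$ if
\begin{equation}\label{eq:inv}
(L\circ h^s)\,DT=L+DF+O(s^N),\qquad (\varphi\circ h^s)\,DT=DX+O(s^N),
\end{equation}
and it is \emph{exact} if the remainders vanish. It has \emph{order} at most $k$ if $T,X,U$ do not
depend on $u^{(j)}$ for $j>k$. It has \emph{linear order} at most $k$ if the partial derivatives of
$T,X,U$ with respect to these variables vanish along the extremals.
\end{definition}

\begin{remark}
The identities \eqref{eq:inv} are required along all smooth admissible pairs near the given jet, and not only along
extremals. So understood, the smooth one-parameter quasi-invariances of \cite[Definition~3.1]{Torres} are
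families of order $0$ and accuracy $2$. A family with several parameters is treated by
varying one of them at a time.
\end{remark}

Let $(\tau,\xi,\upsilon,f)$ be the derivative of $(T,X,U,F)$ at $s=0$. Accuracy $2$ is equivalent to
\begin{equation}\label{eq:det}
Df=L_t\tau+L_x\xi+L_u\upsilon+L\,D\tau,\qquad
D\xi=\varphi_t\tau+\varphi_x\xi+\varphi_u\upsilon+\varphi\,D\tau ,
\end{equation}
as in \cite[Theorem~4.1]{Torres}. We say that a family of accuracy at least $2$ \emph{generates} the function
\begin{equation}\label{eq:C}
C=\psi\cdot\hat\xi-\HH\hat\tau-\hat f .
\end{equation}

\begin{example}[$n=3$, $m=2$]
Example~3.1 of \cite{Torres} has $L=u_1^2+u_2^2$ and $\varphi=(u_1,u_2,u_2x_2^2/2)$. The family given there has
accuracy $2$. The same integral is generated by the exact family
\begin{gather*}
T=t,\qquad X_i=x_i+st,\qquad U_i=u_i+s\qquad(i=1,2),\\
X_3=x_3+\tfrac16\left((x_2+st)^3-x_2^3\right),\qquad F=2s(x_1+x_2)+2s^2t .
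\end{gather*}
\end{example}

The next example needs the Butterworth polynomial. For $k\ge1$, the polynomial $1+(-1)^kz^{2k}$
has no root on the imaginary axis. Let $z_1,\dots,z_k$ be its roots with negative real part, and put
\begin{equation*}
B(z)=\prod_{i=1}^k(1-bz/z_i)=\sum_{j=0}^kb_jz^j ,
\end{equation*}
with $b>0$ chosen so that $b_1=1$. Then $B$ is real, its roots have negative real part, $b_0=b_1=1$, and
\begin{equation}\label{eq:butter}
B(z)B(-z)=1+(-1)^kb_k^2z^{2k}.
\end{equation}
For instance, $B=1+z+z^2/2+z^3/8$ when $k=3$.

\begin{example}[$n=m=2$]\label{e:osc}
Let $\varphi=u$ and $L=\frac12(|u|^2-|x|^2)$. Put $X_1=B(sD)x_1$ and $U_1=B(sD)u_1$, and leave $t,x_2,u_2$
unchanged. By \eqref{eq:butter} and integration by parts, $(B(sD)g)^2$ differs from
$g^2+b_k^2s^{2k}(D^kg)^2$ by a total derivative. Hence the family has order $k$ and accuracy $2k$. It
has $f=\frac12(u_1^2-x_1^2)$ and generates the hidden integral $\frac12(\psi_1^2+x_1^2)$.
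\end{example}

\section{The Noether Theorem and Its Converse}

We shall linearize along an extremal $\gamma$. Let $\delta x,\delta u_0,\delta u_1,\dots$ be vectors of
indeterminates. For a jet function $g$, put
\begin{equation*}
\delta g=g_x\,\delta x+\sum_j g_{u^{(j)}}\,\delta u_j ,
\end{equation*}
with the coefficients evaluated along $\gamma$. Let $D$ act on polynomials in the indeterminates as the
derivation which is $d/dt$ on the coefficients and satisfies
\begin{equation*}
D\delta x=\varphi_x\delta x+\varphi_u\delta u_0,\qquad D\delta u_j=\delta u_{j+1}.
\end{equation*}
Then $\delta Dg=D\delta g$. The following observation will be used several times:
\begin{equation}\tag{$*$}
\text{if $\delta u_j$ is the last $\delta u_i$ occurring in a linear form $\ell$, then $\delta u_{j+1}$ occurs in $D\ell$.}
\end{equation}

\begin{lemma}\label{l:noether}
If a family generates $C$, then $C$ is a first integral. If moreover
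\begin{equation}\label{eq:order0}
\upsilon_{u^{(j)}}=u^{(1)}\tau_{u^{(j)}}\qquad\text{along the extremals, for all }j\ge1,
\end{equation}
then $C$ is classical.
\end{lemma}

\begin{proof}
Put $q=\xi-\varphi\tau$, $r=\upsilon-u^{(1)}\tau$ and $\zeta=f-L\tau$. Then \eqref{eq:det} and \eqref{eq:C} read
\begin{equation}\label{eq:char}
Dq=\varphi_xq+\varphi_ur,\qquad D\zeta=L_xq+L_ur,\qquad C=\psi\cdot\hat q-\hat\zeta .
\end{equation}
Fix an extremal $\gamma$ with multiplier $\psi(t)$, and consider the jet function $\Theta=\psi(t)\cdot q-\zeta$. We have
\begin{equation*}
D\Theta=(\dot\psi+H_x)\cdot q+H_u\cdot r ,
\end{equation*}
where $H$ is evaluated at $(t,x,u,\psi(t))$. The factors $\dot\psi+H_x$ and $H_u$ vanish along $\gamma$, so $C$ is
constant along $\gamma$. They depend only on $(t,x,u)$, so $D\delta\Theta$ involves only $\delta x$ and $\delta u_0$.
By $(*)$, $\delta\Theta$ involves only $\delta x$. That is, $\psi\cdot q_{u^{(j)}}=\zeta_{u^{(j)}}$ along
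every extremal, for all $j\ge0$. The chain rule now gives $C_\psi=\hat q$.

Assume \eqref{eq:order0}. Modulo terms in $\delta x$ and $\delta u_0$, we have $\delta r=-\tau\,\delta u_1$. Therefore
the vector of linear forms $\ell=\delta q+\tau\varphi_u\delta u_0$ satisfies $D\ell=\varphi_x\ell$ modulo such terms.
By $(*)$, $\ell$ involves only $\delta x$. So along the extremals $q_u=-\tau\varphi_u$, and $q_{u^{(j)}}=0$ for $j\ge1$.
With \eqref{eq:Hpp}, this yields $C_{\psi\psi}=-\hat\tau\varphi_u\hat u_\psi=-\hat\tau\HH_{\psi\psi}$.
\end{proof}

\begin{proposition}\label{p:classical}
Every classical first integral is generated by an exact family of order $0$, which is a local group.
If $m\ge2$, then $T$, $X$ and $F$ can be taken independent of $u$.
\end{proposition}

\begin{proof}
Differentiation of \eqref{eq:test} shows that $\theta_{\psi_l}\HH_{\psi_i\psi_j}$ is symmetric in $i,j,l$. Hence
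\begin{equation*}
(\theta_\psi\cdot w)\,\HH_{\psi\psi}=(\HH_{\psi\psi}w)\otimes\theta_\psi\qquad\text{for all }w\in\R^n.
\end{equation*}
So $\theta_\psi$ annihilates $\ker\HH_{\psi\psi}$. If $m\ge2$, comparison of ranks gives $\theta_\psi=0$. Put
\begin{equation*}
\tau=\theta,\qquad \xi=C_\psi+\tau\HH_\psi,\qquad f=\psi\cdot\xi-\HH\tau-C .
\end{equation*}
Then $\xi_\psi=\varphi\,\tau_\psi$ and $f_\psi=L\,\tau_\psi$. Consequently $\tau,\xi,f$ are constant on the fibers of
$(t,x,\psi)\mapsto(t,x,\hat u)$, and may be regarded as functions of $(t,x,u)$ with $\xi_u=\varphi\tau_u$ and
$f_u=L\tau_u$. It follows that
\begin{equation*}
\alpha=D\xi-\varphi\,D\tau-\varphi_t\tau-\varphi_x\xi,\qquad
\beta=Df-L\,D\tau-L_t\tau-L_x\xi
\end{equation*}
also depend only on $(t,x,u)$.

The derivative of $C=\psi\cdot\xi-\HH\tau-f$ along an extremal is $\psi\cdot\alpha-\beta$. This expression
therefore vanishes on an open piece of the affine space $\psi\varphi_u=L_u$. Since $\varphi_u$ has rank $m$, there
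is a unique smooth $\upsilon(t,x,u)$ with $\alpha=\varphi_u\upsilon$ and $\beta=L_u\upsilon$. These are the
equations \eqref{eq:det}. They say that the vector field
$\tau\partial_t+\xi\cdot\partial_x+\upsilon\cdot\partial_u+f\partial_z$ preserves the Pfaffian system spanned by
$dx-\varphi\,dt$ and $dz-L\,dt$. Its flow has the form $(T,X,U,z+F)$. The forms
$dX-(\varphi\circ h^s)dT$ and $dz+dF-(L\circ h^s)dT$ belong to the system, so they vanish on $D+L\partial_z$.
This is \eqref{eq:inv} without remainders.
\end{proof}

To generate hidden integrals we use the rank condition of Silverman and Meadows
\cite{SilvermanMeadows}. Put $M_0=\varphi_u$ and $M_{j+1}=DM_j-\varphi_xM_j$, and consider the hypothesis
\begin{equation}\tag{K}
\text{the columns of $M_0,M_1,\dots$ span $\R^n$ at $t_0$ on the chosen extremal.}
\end{equation}
It is automatic when $\varphi=u$.

\begin{proposition}\label{p:converse}
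Assume {\rm(K)}, and let $C$ be a first integral. There is an integer $d$ such that, for every $N\ge2$, $C$ is
generated by a family of accuracy $N$ and order at most $d(N-1)$.
\end{proposition}

\begin{remark}
This proposition only combines known ideas: the converse of Noether's theorem (see \cite[Ch.~5]{Olver} and, for
differential constraints, \cite{LSZ}), the inversion of a differential operator by another one
\cite[\S2.3.8]{Gromov}, and formal exponentiation \cite{Ibragimov}. We give the proof for completeness.
\end{remark}

\begin{proof}
For a row vector $\omega$ of jet functions, put $S\omega=(D\omega+\omega\varphi_x,\ \omega\varphi_u)$. Since
\begin{equation*}
\omega M_{j+1}=D(\omega M_j)-(D\omega+\omega\varphi_x)M_j ,
\end{equation*}
condition (K) provides a linear differential operator $\Pi$ in $D$ with $\Pi S=\mathrm{id}$. The formal
adjoints satisfy $S^*\Pi^*=\mathrm{id}$, and $S^*(q,r)=-Dq+\varphi_xq+\varphi_ur$. Put
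\begin{equation*}
\Psi=\Pi(L_x,L_u),\qquad E=S\Psi-(L_x,L_u)=(D\Psi+H_x,\ H_u),
\end{equation*}
with $H$ evaluated at $\psi=\Psi$. Then $\Pi E=0$. Along the extremals, $\Psi=\psi$ and $E=0$.

The function $C_t+C_x\cdot\varphi-H_x\cdot C_\psi$ of $(t,x,u,\psi)$ vanishes where $H_u=0$, so it equals $H_u\cdot\beta$
for some smooth $\beta$. Hence $D\,C(t,x,\Psi)=E\cdot W$, where $W=(C_\psi,\beta)$ at $\psi=\Psi$. Put $(q,r)=W-\Pi^*S^*W$, so
that $S^*(q,r)=0$. Integrating by parts and using $\Pi E=0$, we get $E\cdot(q,r)=D\tilde C$, where $\tilde C-C(t,x,\Psi)$ is linear in $E$ and its
total derivatives. Also $S\Psi\cdot(q,r)=D(\Psi\cdot q)$. Thus \eqref{eq:char} holds with $\zeta=\Psi\cdot q-\tilde C$.

The derivation $V=q\cdot\partial_x+\sum_j D^jr\cdot\partial_{u^{(j)}}$ commutes with $D$, and $VL=D\zeta$. If $q$ and $r$ have order at most $d$,
then $V$ raises orders by at most $d$. It suffices to take
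\begin{equation*}
T=t,\qquad (X,U)=\sum_{0\le j<N}\frac{s^j}{j!}V^j(x,u),\qquad F=\sum_{1\le j<N}\frac{s^j}{j!}V^{j-1}\zeta .\qedhere
\end{equation*}
\end{proof}

\section{The Fundamental Accuracy Theorem}

\begin{theorem}\label{t:barrier}
Assume {\rm(R)}. If a first integral is generated by a family of linear order at most $k$ and accuracy $N>2k$, then it is classical.
\end{theorem}

Together with Propositions~\ref{p:classical} and \ref{p:converse}, the theorem gives the following alternative.

\begin{corollary}\label{c:dichotomy}
Assume {\rm(R)}. For a first integral $C$, the following are equivalent:
\begin{description}
\item[(i)] $C$ is classical;
\item[(ii)] $C$ is generated by a family of order $0$ and accuracy $2$;
\item[(iii)] $C$ is generated by an exact family of order $0$;
\item[(iv)] $C$ is generated by an exact family of some finite order.
\end{description}
If $C$ is hidden and {\rm(K)} holds, the least order $k(N)$ of a family of accuracy $N$ which generates $C$ satisfies
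$N/2\le k(N)\le d(N-1)$, with $d$ independent of $N$.
\end{corollary}

\begin{remark}
Under (R), therefore, the smooth quasi-invariances of \cite{Torres} produce precisely those first integrals
which an exact family of finite order can produce.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:barrier}]
Fix an extremal $\gamma$, defined on an interval $I$, with multiplier $\psi(t)$. We replace all functions by their Taylor polynomials in $s$ and
compute modulo $s^N$. Linearizations along $\gamma$ then have coefficients in the ring $\mathcal R=C^\infty(I)[s]/(s^N)$.
Put $\nabla=(DT)^{-1}D$. By the hypothesis on the linear order,
\begin{equation}\label{eq:w}
w:=\delta U-(\nabla U)\,\delta T=a\,\delta x+\sum_{j=0}^ka_j\,\delta u_j .
\end{equation}
At $s=0$ the matrix $a_0$ is the identity, and the other coefficients vanish. For $j\ge1$, the coefficient of $s\,\delta u_j$ in $w$ is
$\upsilon_{u^{(j)}}-u^{(1)}\tau_{u^{(j)}}$. By Lemma~\ref{l:noether}, it suffices to prove that
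\begin{equation}\label{eq:goal}
a_j=O(s^2)\qquad(1\le j\le k).
\end{equation}

\emph{Step 1: reduction to $T=T(t,s)$.}
Let $T_0(t,s)$ be the value of $T$ along $\gamma$. The jet function $\epsilon=T_0-T$ is $O(s)$ and vanishes along $\gamma$. Put
\begin{equation*}
g^\sharp=\sum_{i<N}\frac{\epsilon^i}{i!}\nabla^ig .
\end{equation*}
This is Taylor's formula for the value of $g$ at the instant when $T$ takes the value $T_0$. So $g\mapsto g^\sharp$ commutes with
substitution into smooth functions, and $T^\sharp=T_0$. Since $1+\nabla\epsilon=\nabla T_0$, direct differentiation gives
\begin{equation*}
D(g^\sharp)=\dot T_0\,(\nabla g)^\sharp,\qquad
\dot T_0\,g^\sharp-g\,DT=D\sum_{i<N}\frac{\epsilon^{i+1}}{(i+1)!}\nabla^ig .
\end{equation*}
Apply the first identity to $g=X$ and the second to $g=L\circ h^s$. It follows that $(T_0,X^\sharp,U^\sharp)$ satisfies
\eqref{eq:inv}, with a new $F$. Moreover $\delta U^\sharp=w$. We may thus assume that $T$ depends only on $(t,s)$, and that $\delta U=w$ is given
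by \eqref{eq:w}.

\emph{Step 2: the image of $\gamma$ is an extremal modulo $s^N$.}
Let a tilde denote evaluation along $h^s(\gamma)$. By \eqref{eq:PMP}, $\delta L=D(\psi\cdot\delta x)$. The linearization of \eqref{eq:inv} is therefore
\begin{gather}
D\delta X=\dot T\,(\tilde\varphi_x\delta X+\tilde\varphi_u\delta U),\label{eq:lin1}\\
D\ell=\dot T\,(\tilde L_x\delta X+\tilde L_u\delta U),\qquad \ell=\psi\cdot\delta x+\delta F.\label{eq:lin2}
\end{gather}
Modulo $s$, the forms $\delta X,\delta U,D\delta U,D^2\delta U,\dots$ are $\delta x,\delta u_0,\delta u_1,\delta u_2,\dots$. As $s$ is nilpotent,
their components are a basis of the $\mathcal R$-module of linear forms. By \eqref{eq:lin1}, $(*)$ holds in this basis as well. So \eqref{eq:lin2} forces
$\ell=P\cdot\delta X$, with $P\in\mathcal R^n$ and $P=\psi+O(s)$. Comparing coefficients in \eqref{eq:lin2}, we obtain
\begin{equation}\label{eq:image}
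\dot P=-\dot T\,H_x(T,X,U,P),\qquad H_u(T,X,U,P)=0\qquad\text{along }\gamma .
\end{equation}

\emph{Step 3: the second variation.}
Regard $P$ and $\psi$ as given functions of $t$ and $s$, and put $\Theta=F-P\cdot X+\psi\cdot x$. By \eqref{eq:inv}, the following is an identity of jet functions:
\begin{equation*}
\left[H(t,x,u,\psi)+\dot\psi\cdot x\right]-\left[\dot T\,H(T,X,U,P)+\dot P\cdot X\right]=D\Theta .
\end{equation*}
Take its Hessian along $\gamma$ in the variables $x,u,u^{(1)},\dots$. By \eqref{eq:image}, the second bracket is stationary with respect to $(X,U)$, so the second derivatives of $X$ and $U$ do not
contribute. Since $\delta\Theta=\ell-P\cdot\delta X=0$, the Hessian of $D\Theta$ is $DQ$, where $Q$ is the Hessian form of $\Theta$. Hence
\begin{equation}\label{eq:second}
H''(\delta x,\delta u_0)-\dot T\,\tilde H''(\delta X,\delta U)=DQ .
\end{equation}
Here $H''$ is the Hessian quadratic form of $H$ in $(x,u)$ along $\gamma$, and $\tilde H''=H''+O(s)$.

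\emph{Step 4: the dominant term.}
Suppose that \eqref{eq:goal} fails. For each $j\ge1$ with $a_j\ne0$, let $\nu_j$ be the exponent of the lowest power of $s$ in $a_j$.
The minimum $\rho_0$ of the ratios $\nu_j/j$ satisfies $0<\rho_0\le1$. Let $J$ be the largest index at which it is attained, and write
$a_J=s^\nu\alpha(t)+O(s^{\nu+1})$ with $\nu=\nu_J$. Then
\begin{equation*}
2\nu\le2J\le2k<N .
\end{equation*}

Take $\rho$ slightly larger than $\rho_0$. Give weight $-1$ to $s$, weight $\rho j$ to $\delta u_j$, and weight $0$ to $\delta x$ and to functions of $t$. The weight of a polynomial is
the largest weight of its monomials. Then $\delta U$ has weight $\mu=\rho J-\nu>0$, and its component of that weight is $s^\nu\alpha\,\delta u_J$.

Write $D=D_++D_0$, where $D_+=\sum_j\delta u_{j+1}\cdot\partial/\partial\delta u_j$ raises weights by $\rho$ and $D_0$ preserves them.
A linear or quadratic form annihilated by $D_+$ involves only $\delta x$, so its weight is not positive. Consequently $D$ raises the weight of any such form of positive weight by exactly $\rho$.
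In view of \eqref{eq:lin1}, this shows that $\delta X$ has weight less than $\mu$.

The left side of \eqref{eq:second} therefore has weight $2\mu$, and its component of that weight is
\begin{equation}\label{eq:top}
-s^{2\nu}H_{uu}(\alpha\,\delta u_J,\alpha\,\delta u_J).
\end{equation}
This is not zero, because $2\nu<N$ and $H_{uu}$ is definite. The form $Q$ must have weight less than $2\mu$, so \eqref{eq:top} is in the image of $D_+$.
Fix $t$ and a vector $v$ with $\alpha(t)v\ne0$, and substitute $\delta x=0$, $\delta u_j=(d/d\sigma)^j(v\cos\sigma)$. Every element of the image of $D_+$ becomes
the derivative of a periodic function of $\sigma$. But the coefficient of $s^{2\nu}$ in \eqref{eq:top} has a positive mean value. This contradiction proves \eqref{eq:goal}.
\end{proof}

\section{Families of Maximal Accuracy}

In this section $\varphi=u$, so that (R) means that $G=L_{uu}$ is positive definite.

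\begin{theorem}\label{t:sharp}
Let $\varphi=u$ and $L_{uu}>0$. For every first integral $C$ and every $k\ge1$ there is a family which generates $C$ and has
accuracy $2k$, linear order at most $k$, and order at most $k+1$. If $k\le3$, its order is at most $k$. One can take $T=t+cs$, with $c$ constant, and $U=DX$.
\end{theorem}

\begin{corollary}\label{c:exact}
Let $\varphi=u$, $L_{uu}>0$, and let $C$ be hidden. Among the families of accuracy $N\ge2$ which generate $C$, the least linear order is exactly
$\lceil N/2\rceil$. The least order is $\lceil N/2\rceil$ or $\lceil N/2\rceil+1$, and it is $\lceil N/2\rceil$ if $N\le6$.
\end{corollary}

\begin{remark}
The time shift is used even when the problem is not autonomous. It makes the matrix $\Lambda$ below positive, so that all
the corrections are governed by a stable linear system and no resonance occurs.
\end{remark}

We first fix the notation. Let $\dot u=a(t,x,u)$ be the Euler--Lagrange equation, and put
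\begin{equation*}
\Gamma=\partial_t+u\cdot\partial_x+a\cdot\partial_u,\qquad e_j=D^j(u^{(1)}-a).
\end{equation*}
The variables $t,x,u,e_0,e_1,\dots$ are coordinates for jet functions, $e_j$ has order $j+1$, and the extremals are given by $e_0=e_1=\dots=0$.
Through $\psi=L_u$, we regard $C$, $\HH$ and their $\psi$-derivatives as functions of $(t,x,u)$. Then $\Gamma L_u=L_x$, $\Gamma C=0$ and $\Gamma\HH=-L_t$.

In the variables $y_j=s^{j+1}e_j$, the operator $sD$ becomes
\begin{equation*}
\partial=\partial_0+\partial_1,\qquad
\partial_0=\sum_{j\ge0}y_{j+1}\cdot\partial_{y_j},\qquad \partial_1=s\Gamma+y_0\cdot\partial_u .
\end{equation*}
We work with formal series in $s,y_0,y_1,\dots$ whose coefficients are functions of $(t,x,u)$. Each of $s$ and $y_j$ has \emph{degree} $1$, so $\partial_0$ preserves
degrees and $\partial_1$ raises them by one. A series is \emph{negligible} if each of its monomials becomes a multiple of $s^{2k}$ under the substitution $y_j=s^{j+1}e_j$. All terms of degree at least $2k$ are negligible.
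For polynomials, $A\equiv A'$ means that $A-A'$ is the sum of a negligible polynomial and a polynomial in the image of $\partial_0$.

Let $\langle v,w\rangle=v\cdot Gw$, with norm $|\cdot|$. With $B=\sum b_jz^j$ as in \eqref{eq:butter}, put
\begin{equation*}
\Lambda=C_{\psi\psi}G+c\,\mathrm{Id},\qquad Y=\sum_{j=0}^kb_j\Lambda^jy_j .
\end{equation*}
The matrix $\Lambda$ is self-adjoint for $\langle\cdot,\cdot\rangle$. For large $c$ its eigenvalues are positive, and their ratios are as close to $1$ as we wish.

\begin{lemma}\label{l:solve}
Let $k\ge2$, and let $c$ be large enough. Every homogeneous polynomial $A$ of degree $l\ge1$ in the $y_j$ satisfies $A\equiv\langle Y,\eta\rangle$, where $\eta$ is
a vector of homogeneous polynomials of degree $l-1$ in $y_0,\dots,y_{k-1}$. If $l\le2$ or $k\le3$, then $\eta$ can be taken independent of $y_{k-1}$.
\end{lemma}

\begin{proof}
If $l=1$, use $y_j\equiv0$ for $j\ge1$. Let $l\ge2$, and discard the negligible monomials. Each remaining one is a product of components of
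$y_{j_1},\dots,y_{j_l}$ with
\begin{equation}\label{eq:indices}
j_1+\dots+j_l\le2k-1-l\le2k-3 .
\end{equation}
If some index is at least $k$, integrate by parts with respect to $\partial_0$ until it equals $k-1$. The other indices then have sum at most $k-2$.
So we may assume that $A$ depends only on $y_0,\dots,y_{k-1}$.

Regard $(t,x,u)$ as parameters. On the space of $(y_0,\dots,y_{k-1})$ consider the linear system
\begin{equation}\label{eq:system}
y_j'=y_{j+1}\quad(j<k-1),\qquad y_{k-1}'=-b_k^{-1}\Lambda^{-k}\sum_{j<k}b_j\Lambda^jy_j ,
\end{equation}
and let $\mathcal L$ be the derivative along it. The eigenvalues of the system are the roots of $B$ divided by the eigenvalues of $\Lambda$, so they have negative real part.
Hence $\mathcal L$ is invertible on the forms of degree $l$, and its inverse is smooth in the parameters. For $\chi=\mathcal L^{-1}A$ we have
\begin{equation*}
\partial_0\chi=A+\chi_{y_{k-1}}\cdot b_k^{-1}\Lambda^{-k}Y .
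\end{equation*}
Thus $A\equiv\langle Y,\eta\rangle$ with $\eta=-b_k^{-1}\Lambda^{-k}G^{-1}\chi_{y_{k-1}}$.

Let $l=2$. This $\eta$ is independent of $y_{k-1}$ provided that $\chi(0,\dots,0,v)=0$ for all $v$. We may add to $A$ any quadratic form $\beta(y_{k-1})$, since
such a form is negligible. The solution of \eqref{eq:system} starting at $(0,\dots,0,v)$ has $y_{k-1}(\sigma)=\kappa(\sigma\Lambda^{-1})v$, where $\kappa$
is the solution of $B(d/d\sigma)\kappa=0$ obtained in this way for $\Lambda=1$ and $v=1$. The function $\kappa$ decays exponentially, and $\kappa(0)=1$. We have
\begin{equation*}
(\mathcal L^{-1}\beta)(0,\dots,0,v)=-\int_0^\infty\beta\left(\kappa(\sigma\Lambda^{-1})v\right)d\sigma .
\end{equation*}
In an eigenbasis of $\Lambda$, this linear map multiplies the coefficient $\beta_{ij}$ by
\begin{equation*}
-\lambda_i\int_0^\infty\kappa(\sigma)\,\kappa(\sigma\lambda_i/\lambda_j)\,d\sigma ,
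\end{equation*}
which is not zero when $\lambda_i/\lambda_j$ is close to $1$. The map is therefore invertible, and a smooth choice of $\beta$ gives $\chi(0,\dots,0,v)=0$.

Finally, let $k\le3$ and $l\ge3$. By \eqref{eq:indices}, the sum of the indices is $0$ if $k=2$, and at most $2$ if $k=3$. After at most one integration by parts, each monomial
is $\langle y_0,\eta\rangle$ with $\eta$ depending only on $y_0,\dots,y_{k-2}$. It differs from $\langle Y,\eta\rangle$ by monomials with a larger sum of indices. Repeat until only negligible terms remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
We look for polynomials $\Xi$ and $g$ in $s$ and the $y_j$, and put
\begin{equation*}
T=t+cs,\qquad X=x+s\Xi,\qquad U=DX=u+\partial\Xi,\qquad F=s(L_u\cdot\Xi+g).
\end{equation*}
The second identity in \eqref{eq:inv} holds exactly. Since $\partial L_u=sL_x+Gy_0$, the remainder in the first one is
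\begin{equation}\label{eq:Delta}
\Delta=L(t+cs,x+s\Xi,u+\partial\Xi)-L-sL_x\cdot\Xi-L_u\cdot\partial\Xi-\langle y_0,\Xi\rangle-\partial g .
\end{equation}
We must make its Taylor series negligible. Let $\Delta_p$ be its part of degree $p$. Clearly $\Delta_0=0$.

\emph{Step 1: degree one.} Start with
\begin{equation*}
\Xi=\Xi_0+\Xi_1,\qquad \Xi_0=C_\psi+cu,\qquad \Xi_1=\sum_{j=2}^kb_j\Lambda^jy_{j-2},\qquad g=g_0=-C-c\HH .
\end{equation*}
Since $\Gamma g_0=cL_t$ and $\partial_ug_0=-G\Xi_0$,
\begin{equation*}
\Delta_1=csL_t-\langle y_0,\Xi_0\rangle-s\Gamma g_0-y_0\cdot\partial_ug_0=0 .
\end{equation*}
The family generates $\psi\cdot\Xi_0-c\HH-(L_u\cdot\Xi_0+g_0)=C$. All later corrections have positive degree and do not affect this.
If $k=1$, the proof is finished. Assume $k\ge2$.

\emph{Step 2: the Butterworth identity.} As $\partial\Xi_0/\partial u=\Lambda$, the part of degree one of $\partial\Xi$ is $s\Gamma\Xi_0+Z$, where
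\begin{equation*}
Z=\sum_{j=1}^kb_j\Lambda^jy_{j-1},\qquad y_0+\partial_0Z=Y .
\end{equation*}
The part of $\Delta_2$ which is quadratic in the $y_j$ is $\frac12|Z|^2-\langle y_0,\Xi_1\rangle$. Put $\omega_p=\langle y_0,\Lambda^py_{p-2}\rangle$. Integration by parts gives
\begin{equation*}
\langle\Lambda^iy_{i-1},\Lambda^jy_{j-1}\rangle\equiv(-1)^{i-1}\omega_{i+j},\qquad \omega_p\equiv0\quad\text{for odd }p .
\end{equation*}
Therefore, by \eqref{eq:butter},
\begin{equation}\label{eq:quad}
|Z|^2-2\langle y_0,\Xi_1\rangle\equiv-\sum_{p=2,4,\dots,2k}\omega_p\sum_{i+j=p}(-1)^ib_ib_j=-(-1)^kb_k^2\,\omega_{2k}\equiv0 ,
\end{equation}
where $0\le i,j\le k$ in the inner sum. The last step holds because $\omega_{2k}$ is negligible.

\emph{Step 3: induction on the degree.} Let $2\le p\le2k-1$, and suppose that $\Delta_1,\dots,\Delta_{p-1}$ are negligible.
Let $s^pA_0(t,x,u)$ be the term of $\Delta_p$ free of the $y_j$. Solve $\Gamma\chi_0=A_0$, which is possible locally since $\Gamma t=1$, and add $s^{p-1}\chi_0$ to $g$.
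This removes that term, and its only other effect on $\Delta$ is to add $-s^{p-1}y_0\cdot\partial_u\chi_0$.

Now apply Lemma~\ref{l:solve} to the coefficient of each power of $s$ in $\Delta_p$. We obtain a homogeneous $\eta$ of degree $p-1$ and a homogeneous $\chi$ of degree $p$ with
\begin{equation*}
\Delta_p=\langle Y,\eta\rangle+\partial_0\chi+\text{negligible terms}.
\end{equation*}
When $p=2$, we use \eqref{eq:quad} for the quadratic part, so that $\eta$ is $s$ times a function of $(t,x,u)$.
In particular, no correction changes the part of degree one of $\partial\Xi$.

Replace $\Xi$ by $\Xi+\eta$. In \eqref{eq:Delta}, the terms at least quadratic in $(s\eta,\partial\eta)$ have degree greater than $p$. Indeed, their degree is at least $2p-2$ if $p\ge3$, and at least $4$ if $p=2$.
The linear terms are
\begin{equation*}
(L_x\circ h^s-L_x)\cdot s\eta+(L_u\circ h^s-L_u)\cdot\partial\eta-\langle y_0,\eta\rangle .
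\end{equation*}
The first of these has degree greater than $p$. The part of degree one of $L_u\circ h^s-L_u$ has the form $\pi=GZ+s\pi_0(t,x,u)$.
So the lower degrees of $\Delta$ are unchanged, and $\Delta_p$ changes by
\begin{equation*}
\pi\cdot\partial_0\eta-\langle y_0,\eta\rangle=\partial_0(\pi\cdot\eta)-\langle Y,\eta\rangle .
\end{equation*}
After adding $\chi+\pi\cdot\eta$ to $g$, the part $\Delta_p$ is negligible, and the lower degrees are still unchanged.

\emph{Step 4: the order.} After the step $p=2k-1$, the series $\Delta$ is negligible, so the family has accuracy $2k$. The polynomial $\Xi$ involves only $y_0,\dots,y_{k-1}$.
Hence $X$ has order at most $k$, and $U=DX$ has order at most $k+1$. The terms of $\Xi$ which are linear in the $y_j$ do not involve $y_{k-1}$. So
\begin{equation*}
U_{u^{(k+1)}}=X_{u^{(k)}}=X_{e_{k-1}}
\end{equation*}
vanishes along the extremals, and the linear order is at most $k$. If $k\le3$, then $\Xi$ does not involve $y_{k-1}$ at all, and the order is at most $k$.
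\end{proof}

Corollary~\ref{c:exact} follows from Theorems~\ref{t:barrier} and \ref{t:sharp}.

\section{Illustrative Examples}

\begin{example}[$n=m=3$]
For the Kepler problem, $\varphi=u$ and $L=\frac12|u|^2+1/|x|$, with the Euclidean norm and $x\ne0$. The first component of the Runge--Lenz vector is
\begin{equation*}
C=x_1|\psi|^2-\psi_1\,(x\cdot\psi)-x_1/|x| .
\end{equation*}
Here $\HH_{\psi\psi}=\mathrm{Id}$, while $C_{\psi\psi}-2x_1\mathrm{Id}$ has rank one or two. So $C$ is hidden near every point.
No exact family of finite order generates it, even if time is transformed and the group property is dropped.
For each $k\ge1$, the best accuracy of a family of linear order $k$ which generates it is exactly $2k$.
\end{example}

\begin{example}[$n=4$, $m=2$]
Example~4.2 of \cite{Torres} has $L=u_1^2+u_2^2$ and
\begin{equation*}
\dot x_1=u_1(1+x_2),\qquad \dot x_2=u_1x_3,\qquad \dot x_3=u_2,\qquad \dot x_4=u_1x_3^2 .
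\end{equation*}
The multipliers $\psi_1$, $\psi_4$ are constant, $\dot\psi_2=-\psi_1u_1$, and $\dot\psi_3=-u_1(\psi_2+2\psi_4x_3)$. Differentiation shows that
\begin{equation*}
C=\psi_2^2-2\psi_1\psi_3-4(1+x_2)\psi_1\psi_4
\end{equation*}
is a first integral. Its Hessian in $\psi$ has rank at least $3$, whereas $\HH_{\psi\psi}$ has rank $2$, so $C$ is hidden.
Choose the base point with $x=0$ and $u_2\ne0$. The columns of $M_0$ and the first columns of $M_1$ and $M_2$ are
\begin{equation*}
(1,0,0,0),\quad(0,0,1,0),\quad(0,u_2,0,0),\quad(-u_1u_2,\dot u_2,0,2u_2^2).
\end{equation*}
Thus (R) and (K) hold. By Corollary~\ref{c:dichotomy}, $C$ comes from no smooth quasi-invariance in the sense of \cite{Torres}. It is generated with every
accuracy $N$, but only by families which use at least $N/2$ derivatives of the control.
\end{example}

The last example shows that the definiteness of $H_{uu}$ in Theorem~\ref{t:barrier} cannot be weakened to nondegeneracy.

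\begin{example}[$n=m=2$]\label{e:indefinite}
Let $\varphi=u$ and $L=u_1u_2$. The family
\begin{equation*}
T=t,\qquad X=(x_1,\ x_2+su_1),\qquad U=(u_1,\ u_2+s\dot u_1),\qquad F=\tfrac12su_1^2
\end{equation*}
is an exact group of order $1$. With the stationary value $\HH=\psi_1\psi_2$ of the Hamiltonian, it generates $C=\frac12\psi_2^2$, which does not satisfy \eqref{eq:test}.
\end{example}

\end{document}
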